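# Conditions for stable wave trains in a single neural population

Claude

*Autonomous unpublished manuscript*

## Abstract

Senk et al. showed that, in a neural field with constant delay, a single population cannot leave its homogeneous state by a first bifurcation to wave trains. They concluded that wave trains require both excitation and inhibition. We show that the nonlinear dynamics of the same model does not obey this restriction, and we derive the condition that replaces it. We treat a class of odd sigmoid gain functions that includes tanh, and symmetric connectivity profiles of finite variance in any dimension. In an excitatory population every wave train is unstable. For an inhibitory population we assume that no mode reaches the static Turing threshold, which is automatic for Gaussian and exponential profiles. Stable wave trains then exist if and only if the inhibition exceeds the Hopf threshold. Beyond that threshold they exist at every sufficiently long wavelength and are stable on every periodic domain that carries them. No restriction is placed on the delay or on the distance from onset. The main step is to prove that the slowly oscillating uniform solution is exponentially stable and has positive phase diffusion at every amplitude. Finally, for the tanh gain on a ring, we realize these waves in purely inhibitory networks of noisy leaky integrate-and-fire neurons with large fixed in-degree. This requires a membrane time constant much shorter than the refractory period, and a refractory period much shorter than the synaptic time scales. The waves then persist for a time exponential in the number of neurons.

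## 1 Introduction

Oscillations in the cortex and the hippocampus often propagate through the tissue as periodic traveling waves, or wave trains [1, 2]. To draw conclusions about a circuit from such recordings, one needs to know which circuits can sustain these waves.

Senk et al. [3] studied this question with a delayed neural field, to which they also mapped networks of leaky integrate-and-fire (LIF) neurons. They wrote the connectivity of each population as a signed weight times a probability density. The Fourier transform of a density is largest at the origin. Hence the first oscillatory instability of a single inhibitory population is the uniform rhythm of Brunel and Hakim [4], whatever the profile. From this they inferred that a single population cannot produce wave trains, and that in their two-population network excitation must reach farther than inhibition. As they point out, their linear analysis does not determine the stability of the patterns beyond onset.

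Other work suggests that the first bifurcation does not decide the matter. Long plane waves accompany uniform oscillations in reaction-diffusion systems [5]. Their stability depends on that of the oscillation and on the sign of its phase diffusion coefficient [6]. The same idea underlies phase-oscillator models of cortical waves [7, 8]. For delayed neural fields, stability has been computed near onset from amplitude equations [9] and explored for special gains and profiles [10]. For delayed fields of theta neurons it has been tested numerically [11]. Inhibitory networks are also known to carry waves when their cells fire on rebound [12], a mechanism that the model of [3] does not contain.

Away from onset, the obstacle is that the uniform oscillation solves a nonlinear delay equation and is not known explicitly. Its existence [13], shape [14] and uniqueness [15] are established. To our knowledge, its exponential stability has been proved only in special regimes, such as near onset, without the leak term [16], or at large gain [17]. Its stability against nonuniform perturbations has been analyzed at large gain in [18].

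Here we determine both kinds of stability for all delays and all amplitudes, for a class of odd gains and for modes below the static Turing threshold. This yields a necessary and sufficient condition for stable wave trains in a single population. In particular, for every symmetric profile of finite variance there are delays and weights at which inhibition alone sustains stable wave trains.

In Results we state the theorems for the oscillation, for the neural field and for the spiking network. The Discussion addresses their consequences and limits. The Appendix contains the proofs.

## 2 Results

We proceed in four steps. (1) We analyze the linearization around the uniform oscillation, mode by mode. (2) We deduce the existence of stable wave trains. (3) We combine this with two negative results to classify single populations. (4) We transfer the stable waves to finite spiking networks.

### 2.1 Neural-field model and stability of waves

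We consider the model of [3] in $D\ge1$ dimensions,

$$\tau\,\partial_tu(x,t)+u(x,t)=\int_{\mathbb R^D}m(x-y)\,\psi\big(u(y,t-d)\big)\,dy,\tag{1}$$

with $\tau,d>0$. The kernel $m$ is even, and $\int(1+|r|^2)|m(r)|\,dr<\infty$. Its Fourier transform $c(\xi)=\int m(r)e^{-i\xi\cdot r}dr$ is called the effective profile. A single population has $m=wp$, where $w$ is the weight and $p$ is a probability density.

We assume the following throughout.

**(G)** The gain $\psi$ is smooth, odd and bounded, with $\psi'>0$ and $\psi'(0)=1$. The function $\eta(u)=u\psi'(u)/\psi(u)$ satisfies $\eta'(u)<0$ for $u>0$.

It follows that $0<\eta(u)<1$ and $\psi'(u)<1$ for $u\ne0$. The monotonicity of $\eta$ is the hypothesis that Cao [15] used to prove uniqueness. It holds for the gain $\tanh$ used in [3], for which $\eta(u)=2u/\sinh 2u$.

The Hopf threshold $c^{\rm crit}<-1$ of the linear theory [3] is defined by

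$$\frac d\tau=\frac{\pi-\arctan\sqrt{(c^{\rm crit})^2-1}}{\sqrt{(c^{\rm crit})^2-1}}.\tag{2}$$

The static Turing threshold is $c=1$.

A *wave train* is a solution $u=Q(\omega t-k\cdot x)$, where $\omega>0$, $k\neq0$, and $Q$ has minimal period $2\pi$. A torus $\mathbb T=\mathbb R^D/\Gamma$ *carries* the wave if $k\cdot\Gamma\subset2\pi\mathbb Z$. For $D=1$ these are the rings that hold a whole number of wavelengths.

We use the space of histories $X=C([-d,0];L^\infty(\mathbb T))$. A time-periodic solution is *stable* on $\mathbb T$ if its Floquet multiplier $1$ is algebraically simple and the rest of the spectrum of the linearized period map lies in a disc of radius less than one. This implies nonlinear stability: solutions of Eq 1 that start nearby stay nearby and converge exponentially to a time shift of the periodic solution (Section 4.4.3).

### 2.2 Stability of the uniform oscillation at any amplitude

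Uniform solutions of Eq 1 satisfy

$$\tau q'(t)=-q(t)+c_0\,\psi\big(q(t-d)\big),\qquad c_0=c(0).\tag{3}$$

For $c_0<c^{\rm crit}$ this equation has a *slowly oscillating* periodic solution $q$, that is, one that changes sign and whose zeros are more than $d$ apart [13]. A small perturbation $y(t)e^{i\xi\cdot x}$ of $q$ obeys

$$\tau y'(t)=-y(t)+c\,\psi'\big(q(t-d)\big)\,y(t-d),\qquad c=c(\xi).\tag{4}$$

**Theorem 1.** *Assume (G) and $c_0<c^{\rm crit}$, and let $q$ be a slowly oscillating periodic solution of Eq 3.*

1. *For $c=c_0$, the Floquet multiplier $1$ of Eq 4 is algebraically simple, and all others have modulus less than one.*
2. *For $c_0<c<1$, all Floquet multipliers of Eq 4 have modulus less than one.*
3. *The Floquet exponent $\Lambda(c)$ that continues $\Lambda(c_0)=0$ satisfies $\Lambda'(c_0)<0$.*

Part 2 includes the modes with $c_0<c<c^{\rm crit}$, which all grow in the linearization around $u=0$. Part 3 says that phase diffusion is positive when $c(\xi)$ has a nondegenerate minimum at the origin.

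### 2.3 Conditions for stable wave trains

**Theorem 2.** *Assume (G) and*

$$c(0)<c^{\rm crit},\qquad c(0)<c(\xi)<1\ \text{ for }\xi\ne0,\qquad \nabla^2c(0)\ \text{ positive definite},\tag{5}$$

*where $\nabla^2c$ is the Hessian. Then the uniform oscillation $q$ is stable on every torus. Moreover, there is $k_0>0$ such that for every $k$ with $0<|k|<k_0$, Eq 1 has a wave train $Q_k(\omega_kt-k\cdot x)$ that is stable on every torus that carries it. The pair $(Q_k,\omega_k)$ depends continuously on $k$ and tends to the waveform and frequency of $q$ as $k\to0$.*

The bound $k_0$ does not depend on the torus, so the result covers modulations extending over arbitrarily many wavelengths. Eq 5 describes parameters that the linear classification of [3] assigns to purely temporal oscillations.

### 2.4 Application to networks with one and two populations

**Theorem 3.** *Assume (G), and let $m=wp$ with an even probability density $p$ of finite variance.*

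1. *If $w>0$, every wave train has a Floquet multiplier larger than one.*
2. *Let $w\le0$ and $w\hat p(\xi)<1$ for all $\xi$. If $w\ge c^{\rm crit}$, there is no wave train. If $w<c^{\rm crit}$, then for every sufficiently small $k\ne0$ there is a wave train with wave vector $k$ that is stable on every torus that carries it.*

Gaussian and exponential profiles have $\hat p>0$, so the extra hypothesis in part 2 holds automatically. For these profiles,

$$\text{stable wave trains exist}\iff w<c^{\rm crit}.$$

Any other profile still satisfies $\inf\hat p>-1$, and $c^{\rm crit}\to-1$ as $d/\tau\to\infty$. Therefore every profile admits an open set of weights and delays with stable wave trains. For the boxcar profile with the values $\tau=1.94$ ms and $d=3$ ms of [3], this set includes $-4.6<w<-1.74$.

Theorem 2 also applies to two populations whose connections depend only on the source. Their activities approach each other like $e^{-t/\tau}$, and the common activity obeys Eq 1 with $m=w_{\rm E}p_{\rm E}+w_{\rm I}p_{\rm I}$. For example, take Gaussian profiles with inhibition at least as wide as excitation, $0<w_{\rm E}<1$ and $w_{\rm E}+w_{\rm I}<c^{\rm crit}$. Then $(w_{\rm E}+w_{\rm I})\hat p_{\rm E}\le c<1$, with equality on the left at the origin, and Eq 5 follows. Stable wave trains therefore do not require wider excitation.

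### 2.5 Wave trains in a sparse network of spiking neurons

We place $N$ neurons at the points $x_i=iL/N$ of a ring of length $L$. Neuron $i$ draws $K$ presynaptic partners $j(i,1),\dots,j(i,K)$. Each partner is the neuron $j$ whose cell $[x_j,x_j+L/N)$ contains $x_i+r$ modulo $L$, where $r$ has density $p$. All draws are independent, so repeated connections and self-connections are allowed. With spike trains $s_j$ and independent Brownian motions $W_i$, the dynamics is

$$\begin{aligned}\tau_{\rm m}\,dV_i&=\big(-V_i+V_\theta-\sigma B+\sigma u_i/B\big)\,dt+\sigma\sqrt{\tau_{\rm m}}\,dW_i,\\ \tau\,\frac{du_i}{dt}&=-u_i-w+\frac{2w\tau_{\rm ref}}{K}\sum_{l=1}^Ks_{j(i,l)}(t-d).\end{aligned}\tag{6}$$

When $V_i$ reaches $V_\theta$, the neuron fires and is held at $V_{\rm r}<V_\theta$ for the time $\tau_{\rm ref}$. For $w<0$ all synapses are inhibitory, and the external drive is constant. The parameter $B$ measures, in units of $\sigma$, how far the mean input at $u_i=0$ lies below threshold.

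At constant current $u$, the mean time from reset to threshold is $\tau_{\rm m}S_B(u)$, where [19, 4]

$$S_B(u)=\sqrt\pi\int_{B-u/B-(V_\theta-V_{\rm r})/\sigma}^{B-u/B}e^{y^2}(1+\operatorname{erf}y)\,dy.\tag{7}$$

We set $\tau_{\rm ref}=\tau_{\rm m}S_B(0)$.

**Theorem 4.** *Let $D=1$, $\psi=\tanh$ and $m=wp$ with $w<0$. Let $Q(\omega t-kx)$ be a wave train that is stable on the ring of length $L$. Start the network with $V_i(-d)=V_{\rm r}$ and $u_i(t)=Q(\omega t-kx_i)$ on $[-d,0]$.*

*Fix $\sigma>0$, $V_{\rm r}<V_\theta$ and $\varepsilon>0$. If $B$ is sufficiently large, and $\tau_{\rm m}$ is then sufficiently small, there are $K_0,N_0,\gamma>0$ with the following property. For all $K\ge K_0$ and $N\ge N_0$, with probability at least $1-e^{-\gamma N}$ over wiring and noise,*

$$\min_\theta\ \sup_{0\le s\le2\pi/\omega}\ \frac1N\sum_{i}\big|u_i(t+s)-Q(\theta+\omega s-kx_i)\big|\le\varepsilon\qquad\text{for all }0\le t\le e^{\gamma N}d.$$

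The in-degree need not grow with $N$. Theorem 3 supplies the required wave trains.

## 3 Discussion

The argument of [3] correctly identifies the first bifurcation of a single population, but that bifurcation does not determine the attractors. Under the hypotheses of Theorem 3, the essential distinction is the sign of the population. Excitation never supports a stable wave train. Inhibition supports them as soon as it destabilizes the homogeneous state.

On a long ring the number of coexisting stable wave trains grows at least linearly with the length. On the line or in the plane, every sufficiently large speed $\omega_k/|k|$ occurs, in every direction. In this model, observing a fast wave therefore does not imply recurrent excitation, and the anatomy alone does not fix the speed.

Theorem 1 does not refer to space. Consider any finite rate network with coupling matrix $wP$, where $w<c^{\rm crit}$ and $P$ is a stochastic matrix. Suppose that the eigenvalue $1$ of $P$ is simple and that all eigenvalues $\beta$ are real and satisfy $w\beta<1$. Triangularizing $P$ reduces the linearization to Eq 4, so the synchronous oscillation is stable. For gains satisfying (G), this gives synchrony without the large-gain limit taken in [18].

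The results have three main limits. First, $k_0$ is not explicit, and we do not treat the short waves that arise when $c$ has its minimum away from the origin. Second, the proof of Theorem 1 uses the oddness of the gain, which places the working point at the center of the sigmoid. Third, Theorem 4 requires $\tau_{\rm m}\ll\tau_{\rm ref}\ll\tau,d$. This is a slow-synapse regime in the sense of [20], and it does not include the LIF parameters simulated in [3].

## 4 Appendix

We measure time in units of the delay, so that $d=1$, and we put $a=1/\tau$. With $f=a|c_0|\psi$, $b(t)=f'(q(t))>0$ and $\beta=c/c_0$, Eqs 3 and 4 become

$$q'(t)=-aq(t)-f\big(q(t-1)\big),\tag{8}$$

$$(L_\beta y)(t):=y'(t)+ay(t)+\beta\,b(t-1)\,y(t-1)=0.\tag{9}$$

### 4.1 Known results on scalar delay equations

We use two results from the literature.

**(A) Existence and shape** ([13]; [14, Section 7]). For $c_0<c^{\rm crit}$, Eq 8 has a slowly oscillating periodic solution. Because $f'>0$, the derivative of such a solution vanishes at exactly two points per minimal period $2h$. Because $f$ is odd, $q(t+h)=-q(t)$.

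We choose the origin of time so that $q>0$ on $(0,h)$, and we denote the location of the maximum by $t_0\in(0,h)$. Then $h>1$, and $q'>0$ on

$$I=(t_0-h,\,t_0).$$

Eq 8 at $t_0$ gives $q(t_0-1)<0$, so $t_0<1$. The coefficient $b$ has period $h$.

We call a real function *slow* if its zeros, if it has any, are simple and more than one unit apart.

**(B) The leading Floquet plane** [21, 22]. Let $\beta>0$. Order the eigenvalues $\mu_1,\mu_2,\dots$ of the time-$h$ map of Eq 9 by decreasing modulus, with algebraic multiplicity. Then $|\mu_2|>|\mu_3|$. The real solutions belonging to $\mu_1,\mu_2$ form a two-dimensional space $E_\beta$, and all its nonzero elements are slow. No real Floquet solution belonging to another eigenvalue is slow.

The adjoint equation and the associated pairing are

$$\zeta'(t)=a\zeta(t)+\beta\,b(t+1)\,\zeta(t+1),\qquad [\zeta,y](t)=\zeta(t-1)\,y(t)-\beta\int_{t-1}^t\zeta\,b\,y\,ds.$$

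For an adjoint solution $\zeta$ and any differentiable $y$, direct differentiation gives

$$\frac{d}{dt}[\zeta,y](t)=\zeta(t-1)\,(L_\beta y)(t).\tag{10}$$

After time reversal the adjoint equation has the form of Eq 9. It therefore has a leading plane $E^*_\beta$ whose nonzero elements are slow. By adjoint Floquet theory [23, Chapter 8], the pairing makes $E^*_\beta$ the dual of $E_\beta$. The shift by $h$ acts on $E_\beta^*$ as the inverse transpose of the shift on $E_\beta$.

### 4.2 Shape of the oscillation

**Lemma 1.** *The half-period satisfies $h<2$.*

*Proof.* Let $v=f(q)$ and $C(s)=\int_0^{2h}v(t)v(t-s)\,dt$. Multiplying Eq 8 by $v$ and integrating over a period gives $C(1)=-a\int_0^{2h} qv\,dt<0$.

Let $v_+=v\mathbf 1_{[0,h]}$ and $C_+(s)=\int v_+(t)v_+(t-s)\,dt$. The superlevel sets of $v_+$ are nested intervals. The overlap of two nested intervals does not increase as one of them is shifted away, so $C_+$ is nonincreasing on $[0,\infty)$. Antiperiodicity gives $C(1)=2\big(C_+(1)-C_+(h-1)\big)$, which would be nonnegative if $h\ge2$. ∎

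**Lemma 2.** *The logarithmic derivative $\ell=q'/q$ satisfies $\ell'<0$ on $(0,h)$.*

*Proof.* By Eq 8, $\ell(t)+a=-f(q(t-1))/q(t)$. This is positive on $(0,1)$ and negative on $(1,h)$. At $t=1$ its derivative is $-f'(0)q'(0)/q(1)<0$. Put $\varphi=\eta(q)\,\ell$, which has period $h$, and $\delta=h-1\in(0,1)$. For $t\neq1$, logarithmic differentiation gives

$$\ell'(t)=\big(\ell(t)+a\big)\big(\varphi(t-1)-\ell(t)\big),\qquad \varphi(t-1)=\varphi(t+\delta).\tag{11}$$

*The interval $(1,h)$.* Here $t-1\in(0,1)$, so $\varphi(t-1)>-a>\ell(t)$. Eq 11 gives $\ell'<0$.

*The interval $(0,t_0]$.* We have $\ell'(t_0)=a\varphi(t_0+\delta)<0$. Suppose that $\ell'$ has a zero in $(0,t_0)$, and let $t$ be the last one. Then $\varphi(t+\delta)=\ell(t)>0$, so $\ell(t+\delta)>\ell(t)>0$. Positivity forces $t+\delta<t_0$. This contradicts the decrease of $\ell$ on $[t,t_0]$.

*The interval $(t_0,1)$.* Suppose that $\ell'$ has a zero here. At the first such zero $\ell''\ge0$. Let $t$ be the last point of the interval at which $\ell'=0$ and $\ell''\ge0$. Since $\varphi(t+\delta)=\ell(t)<0$, we have $\ell(t+\delta)<\ell(t)$. Differentiating Eq 11 gives $\varphi'(t+\delta)\ge0$. Now

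$$\varphi'=\eta'(q)\,q'\,\ell+\eta(q)\,\ell',$$

and the first term is negative on $(t_0,h)$. Hence $\ell'(t+\delta)>0$. It follows that $\ell$ has a local minimum in $(t,t+\delta)$. This minimum lies to the left of $1$, because $\ell'<0$ on $[1,h)$. That contradicts the choice of $t$. ∎

Define $e_\beta=f(q)-\beta qf'(q)$. For $\beta\le1$ it has the sign of $q$. Eq 8 gives

$$(L_\beta q)(t)=-e_\beta(t-1),\qquad (L_\beta q')(t)=-(1-\beta)\,(bq')(t-1).\tag{12}$$

**Lemma 3.** *Let $\beta\le1$, and let $J\subset I$ be an interval. Suppose that a continuous function $\zeta$ is negative on $J$ to the left of an interior point $s_1$ and positive to the right of it. If $\int_J\zeta bq'=0$, then*

$$\int_J\zeta\,b\,q>0\qquad\text{and}\qquad\int_J\zeta\,e_\beta>0.$$

*Proof.* By Lemma 2, $q/q'$ is strictly increasing on $I$. So is

$$\frac{e_\beta}{bq'}=\Big(\frac1{\eta(q)}-\beta\Big)\frac q{q'},$$

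because the first factor is positive for $q\ne0$ and increases with $|q|$, while the second has the sign of $q$. If $R$ is either of these two ratios, then $\int_J\zeta bq'R=\int_J\zeta bq'\,\big(R-R(s_1)\big)>0$. ∎

### 4.3 Floquet multipliers: proof of Theorem 1

We work with the eigenvalues $\mu_j$ of the time-$h$ map. The Floquet multipliers of Theorem 1 are their squares.

#### 4.3.1 Uniform perturbations

Let $\beta=1$. The solution $q'$ is slow and antiperiodic. (Its zeros are simple because $q''(t_0)=-(bq')(t_0-1)<0$.) By (B), the eigenvalues on $E_1$ are therefore $-1$ and some real number $-\kappa\ne0$.

Choose $\zeta\in E_1^*\setminus\{0\}$ with $[\zeta,q']=0$. By duality, $\zeta(t+h)=-\zeta(t)/\kappa$. Evaluating the pairing at $t_0$ gives

$$\int_{t_0-1}^{t_0}\zeta\,b\,q'=0.$$

Thus $\zeta$ has a zero $s_1\in(t_0-1,t_0)$. It is the only zero in $[t_0-1,t_0]$, and we choose the sign of $\zeta$ so that $\zeta'(s_1)>0$. The next zero is $s_1+h$, because $\zeta$ is slow and $h<2$.

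Let $P=[\zeta,q]$. By Lemma 3,

$$P(t_0)=\zeta(t_0-1)\,q(t_0)-\int_{t_0-1}^{t_0}\zeta\,b\,q<0.$$

By Eqs 10 and 12,

$$P(t_0+h)-P(t_0)=-\int_{t_0-1}^{t_0}\zeta\,e_1-\int_{t_0}^{t_0-1+h}\zeta\,e_1<0.$$

Indeed, the first integral is positive by Lemma 3. In the second, both $\zeta$ and $e_1$ are positive, because $t_0-1+h<\min(s_1+h,\,h)$.

Since $P(t_0+h)=P(t_0)/\kappa$, these two inequalities give $1/\kappa>1$. Hence $0<\kappa<1$, and part 1 follows from (B).

#### 4.3.2 The product of the leading eigenvalues

We show that $|\mu_1\mu_2|$ increases strictly with $\beta>0$. This reflects the positivity of the second compound equation found in [22], and we give a direct proof.

By the spectral gap in (B), we can locally choose a basis $\mathbf y=(y_1,y_2)$ of $E_\beta$ that is smooth in $\beta$. Write $\mathbf y(t+h)=\mathbf y(t)M$, and let $\boldsymbol\zeta=(\zeta_1,\zeta_2)^{\mathsf T}$ be the dual basis. Then $(L_\beta\partial_\beta\mathbf y)(t)=-(b\mathbf y)(t-1)$ and

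$$[\boldsymbol\zeta,\partial_\beta\mathbf y](t+h)=M^{-1}[\boldsymbol\zeta,\partial_\beta\mathbf y](t)\,M+M^{-1}\partial_\beta M.$$

Taking traces and using Eq 10, we obtain

$$\frac{d}{d\beta}\log|\mu_1\mu_2|=-\int_0^hb\,(\zeta_1y_1+\zeta_2y_2)\,ds.\tag{13}$$

Fix $s$ and put $y_*=\zeta_1(s)y_1+\zeta_2(s)y_2$. Then $[\zeta,y_*]=\zeta(s)$ for all $\zeta\in E_\beta^*$. We have $y_*\ne0$, since otherwise all of $E_\beta^*$ would vanish at $s$, and some nonzero element would have a double zero. It suffices to prove that $y_*(s)<0$.

First take $\zeta\ne0$ with $\zeta(s)=0$. It has one sign on $(s,s+1]$, and the pairing at $s+1$ gives $\int_s^{s+1}\zeta by_*=0$. Hence $y_*$ changes sign at some $s_1\in(s,s+1)$, and it has no other zero in $[s,s+1]$.

Next take $\zeta$ with $\zeta(s_1)=0$ and $\zeta(s)=1$. If $y_*(s)>0$, then $\zeta y_*\ge0$ on $[s,s+1]$ and $y_*(s+1)<0$. This leads to the contradiction

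$$1=[\zeta,y_*](s+1)=y_*(s+1)-\beta\int_s^{s+1}\zeta\,b\,y_*<0.$$

So the right side of Eq 13 is positive. In particular,

$$|\mu_1\mu_2|\le\kappa<1\qquad\text{for }0<\beta\le1.\tag{14}$$

#### 4.3.3 Real eigenvalues on the unit circle

Let $0<\beta\le1$. The plane $E_\beta$ contains no nonzero $h$-periodic solution. Without zeros, such a solution would be strictly monotone by Eq 9. With simple zeros, it would have two of them at distance at most $h/2<1$. Thus $+1$ is not an eigenvalue on $E_\beta$.

Suppose that $-1$ is an eigenvalue on $E_\beta$. Then some $\zeta\in E_\beta^*\setminus\{0\}$ is antiperiodic. Since it is slow and $h<2$, it has exactly one zero modulo $h$. Both $[\zeta,q]$ and $[\zeta,q']$ are $h$-periodic, so Eqs 10 and 12 give

$$\int_I\zeta\,e_\beta=0,\qquad(1-\beta)\int_I\zeta\,b\,q'=0.$$

If $\int_I\zeta bq'$ vanished, the zero of $\zeta$ would be interior to $I$, and Lemma 3 applied to $\pm\zeta$ would contradict the first identity. Hence

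$$\int_I\zeta\,b\,q'\ne0,\tag{15}$$

and the second identity forces $\beta=1$.

#### 4.3.4 Completion of the proof

A Floquet solution $e^{\lambda t}Y(t)$ with periodic $Y$ and $\operatorname{Re}\lambda\ge0$ satisfies

$$Y(t)=-\beta e^{-\lambda}\int_0^\infty e^{-(a+\lambda)s}\,(bY)(t-1-s)\,ds.$$

Since $b\le a|c_0|$, this forces $Y=0$ when $|\beta c_0|<1$. So part 2 holds for $|c|<1$, and in particular for small $\beta>0$.

For $0<\beta<1$, neither $\mu_1$ nor $\mu_2$ lies on the unit circle. Eq 14 excludes a complex pair, and Section 4.3.3 excludes $\pm1$. By continuity, both remain inside the circle on the whole interval. This proves part 2.

The computation behind Eq 13, applied to the simple eigenvalue $-e^{h\Lambda}$ at $\beta=1$, gives

$$h\,\frac{d\Lambda}{d\beta}=-\frac{1}{[\zeta,q']}\int_I\zeta\,b\,q',$$

where $\zeta$ is the antiperiodic adjoint solution. This is nonzero by Eq 15. It is positive because $\Lambda<0$ for $\beta$ slightly below one. Since $c=\beta c_0$ with $c_0<0$, part 3 follows. ∎

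### 4.4 Wave trains: proof of Theorem 2

Put $g(s)=ae^{-s}/(a+s)$. On $H^1(\mathbb R/2\pi\mathbb Z)$, define the Fourier multiplier

$$\mathcal G(\lambda,\xi;\omega,k)\,e^{in\theta}=c(\xi-nk)\,g(\lambda+in\omega)\,e^{in\theta}.$$

Wave trains are the nonconstant solutions of

$$Q=\mathcal G(0,0;\omega,k)\,\psi(Q).\tag{16}$$

With $\theta=\omega t-k\cdot x$, the function $e^{\lambda t+i\xi\cdot x}Y(\theta)$ solves the linearization around such a wave exactly when $Y$ lies in the kernel of

$$\mathcal A(\lambda,\xi,k)=1-\mathcal G(\lambda,\xi;\omega,k)\,\psi'(Q).$$

Likewise, $tQ'(\theta)+Y(\theta)$ solves it exactly when $\mathcal AY+(\partial_\lambda\mathcal A)Q'=0$ at $\lambda=0$, $\xi=0$.

Let $\omega_0=\pi/h$ and $\Sigma=\{\operatorname{Re}\lambda\ge0,\ |\operatorname{Im}\lambda|\le2\omega_0/3\}$. For $\lambda$ in a small neighborhood of $\Sigma$ and $\omega$ near $\omega_0$, the symbol of $\mathcal G$ is $O(1/(1+|n|))$ uniformly. The function $c$ and its first two derivatives are bounded and uniformly continuous. Hence $\mathcal G$ is compact, analytic in $\lambda$ and $C^2$ in $\xi$. It and these derivatives are norm continuous in $(\omega,k)$, uniformly in $\lambda$ and $\xi$.

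#### 4.4.1 Existence

At $k=0$, Eq 16 has the solution $Q_0(\theta)=q(\theta/\omega_0)$ with $\omega=\omega_0$. The map $F=Q-\mathcal G(0,0;\omega,k)\psi(Q)$ is continuous, and so are its partial derivatives in $Q$ and $\omega$. For the $\omega$-derivative, note that its symbol $in\,c(nk)g'(in\omega)$ is bounded, so dominated convergence applies. At the base point the derivative is

$$(Y,\dot\omega)\mapsto\mathcal AY+\dot\omega\,(\partial_\lambda\mathcal A)Q_0'.$$

By Theorem 1, the kernel of $\mathcal A(0,0,0)$ is spanned by $Q_0'$, and $(\partial_\lambda\mathcal A)Q_0'$ is not in its range. Since $\mathcal A$ has Fredholm index zero, the derivative is bijective on $\{Y\perp Q_0'\}\times\mathbb R$.

The implicit function theorem gives a continuous family $(Q_k,\omega_k)$ of real solutions for small $k$. They are smooth because $\mathcal G$ gains one derivative. Their minimal period is $2\pi$ because the first Fourier coefficient of $Q_0$ is nonzero. From now on $\mathcal A$ refers to this family.

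#### 4.4.2 Spectrum

We claim that, for small $k$, the operator $\mathcal A(\lambda,\xi,k)$ is invertible for all $(\lambda,\xi)\in\Sigma\times\mathbb R^D$ except $(0,0)$.

Near the origin, Lyapunov–Schmidt reduction turns noninvertibility into a scalar equation. Its $\lambda$-derivative is nonzero by the range condition above. There is therefore exactly one small root $\lambda(\xi,k)$, and it is algebraically simple. It is $C^2$ in $\xi$, with derivatives jointly continuous in $(\xi,k)$.

Differentiating Eq 16 in $\theta$ shows that $\lambda(0,k)=0$. Complex conjugation shows that $\operatorname{Re}\lambda$ is even in $\xi$. At $k=0$ we have $\lambda(\xi,0)=\Lambda(c(\xi))$. Its Hessian at the origin is $\Lambda'(c_0)\nabla^2c(0)$, which is negative definite by Theorem 1 and Eq 5. Thus, for some $\alpha>0$,

$$\operatorname{Re}\lambda(\xi,k)\le-\alpha|\xi|^2\qquad\text{for all small }\xi\text{ and }k.$$

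This proves the claim on a neighborhood $\mathcal N$ of $(0,0)$ that does not depend on $k$.

Outside $\mathcal N$, the operator $\mathcal A(\lambda,\xi,0)$ is invertible by Theorem 1. Its inverse is uniformly bounded there, by compactness. Indeed, $\mathcal G\to0$ as $\operatorname{Re}\lambda\to\infty$, and the dependence on $\xi$ is only through $c(\xi)$. For $\xi$ bounded away from zero, $c(\xi)$ stays in a compact subset of $(c_0,1)$. Since $\mathcal A(\lambda,\xi,k)\to\mathcal A(\lambda,\xi,0)$ uniformly as $k\to0$, the claim holds for all $|k|$ below some $k_0$. We also choose $k_0$ so that $\omega_k<4\omega_0/3$.

#### 4.4.3 Stability on a torus

Let $|k|<k_0$, allowing $k=0$, and let $k\cdot\Gamma\subset2\pi\mathbb Z$. We drop the index $k$ and put $T=2\pi/\omega>1$.

By variation of constants and the Arzelà–Ascoli theorem, the linearized period map on $X$ is a compact perturbation of the period map of $y'=-ay$. The latter has spectral radius $e^{-aT}$. So the spectrum outside that radius consists of isolated eigenvalues of finite multiplicity.

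Let $\mathcal V$ be the finite-dimensional complex space of solutions belonging to multipliers of modulus at least one. Its elements grow at most polynomially as $t\to-\infty$. They therefore satisfy the integrated form of the equation and are continuous. We must show that $\mathcal V$ is spanned by $Q'(\theta)$.

The time shift by $T$ and the shifts $(x,t)\mapsto(x+s,\,t+k\cdot s/\omega)$, $s\in\mathbb R^D$, commute and act on $\mathcal V$. A joint eigenvector has the form $e^{\lambda t+z\cdot x}Y(\theta)$, where we may take $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\omega/2$. Periodicity in $x$ forces $z=i\xi$ with real $\xi$. By Section 4.4.2, $\lambda=0$, $\xi=0$, and $Y$ is a multiple of $Q'$. All these shifts are therefore unipotent on $\mathcal V$.

If $\dim\mathcal V>1$, some $y\notin\mathbb CQ'$ is fixed by all shifts modulo $Q'$. Such a solution has the form

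$$y=Y(\theta)+(\rho t+z\cdot x)\,Q'(\theta).$$

Periodicity in $x$ gives $z=0$. Algebraic simplicity of the root $\lambda=0$ then gives $\rho=0$ and $Y\in\mathbb CQ'$, a contradiction. This proves Theorem 2. ∎

We also record why stability implies nonlinear stability. The period map is smooth on $X$, and the time shifts of the solution form a smooth circle of fixed points. A high power of the derivative is close to a projection onto the tangent of this circle. Near the circle, the corresponding iterate therefore halves the distance to the circle and moves each point by at most a constant times that distance. Summing the geometric series gives the statement in Section 2.1.

### 4.5 Single population: proof of Theorem 3

#### 4.5.1 Excitation

Let $w>0$, and let $Q$ be the profile of a wave train. For real $\lambda\ge0$, the operator $\mathcal G(\lambda,0;\omega,k)\psi'(Q)$ maps $Y$ to

$$wa\int p(r)\int_0^\infty e^{-as-\lambda(1+s)}\,\big(\psi'(Q)Y\big)\big(\theta-\omega(1+s)+k\cdot r\big)\,ds\,dr.$$

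It is compact and strongly positive on continuous periodic functions. At $\lambda=0$ it has the eigenvalue $1$ with the eigenfunction $Q'$, which changes sign. By the Krein–Rutman theorem its spectral radius exceeds one.

The spectral radius is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. It thus equals one at some $\lambda>0$. The associated eigenfunction gives a growing solution $e^{\lambda t}Y(\theta)$, which proves part 1.

#### 4.5.2 Inhibition

If $w<c^{\rm crit}$, then Eq 5 holds. Indeed, $\hat p(\xi)<1$ for $\xi\ne0$, and the covariance matrix of a density is positive definite. Theorem 2 applies.

Now let $c^{\rm crit}\le w\le0$, so that $c^{\rm crit}\le c(\xi)<1$ for all $\xi$. We use a frequency multiplier of the kind familiar from absolute stability theory (see [24] and the references there):

$$Z(\Omega)=(a+i\Omega)(1+a-i\Omega)=a+a^2+\Omega^2+i\Omega.$$

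Define

$$H(\Omega)=\frac{\operatorname{Re}\big[Z(\Omega)g(i\Omega)\big]}{\operatorname{Re}Z(\Omega)}=a\,\frac{(1+a)\cos\Omega-\Omega\sin\Omega}{a+a^2+\Omega^2}.$$

Its derivative is

$$H'(\Omega)=-a\,(a\sin\Omega+\Omega\cos\Omega)\,\frac{(1+a)(2+a)+\Omega^2}{(a+a^2+\Omega^2)^2}.$$

The critical points of $H$ are thus exactly the frequencies at which $g(i\Omega)$ is real, and there $H=g(i\Omega)$. For $\Omega\ge0$ these values alternate in sign and decrease in modulus, beginning with $1$ and $1/c^{\rm crit}$. Since $H\to0$ at infinity, $1/c^{\rm crit}\le H\le1$. Hence $c(\xi)H(\Omega)\le1$ for all $\xi$ and $\Omega$.

Suppose that a nonconstant $Q$ solves Eq 16. Put $v=\psi(Q)$ and $z=Q-v$. Their Fourier coefficients satisfy $z_n=\big(c(nk)g(in\omega)-1\big)v_n$, so

$$\sum_{n\ne0}\operatorname{Re}\big[Z(n\omega)\,z_n\bar v_n\big]=\sum_{n\neq0}\operatorname{Re}Z(n\omega)\,\big(c(nk)H(n\omega)-1\big)\,|v_n|^2\le0.$$

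With $\langle\cdot\rangle$ denoting the mean over a period, the left side equals

$$(a+a^2)\big(\langle zv\rangle-\langle z\rangle\langle v\rangle\big)+\omega^2\langle z'v'\rangle+\omega\langle z'v\rangle.$$

Both $z$ and $v$ are strictly increasing functions of $Q$. The first term is therefore positive and the second is nonnegative. The third vanishes because $z'v$ is the derivative of a function of $Q$. This contradiction completes the proof. ∎

### 4.6 Spiking network: proof of Theorem 4

We identify vectors indexed by neurons with step functions on the ring, and write $\|\cdot\|_1$ for the mean absolute value. We take $\tau_{\rm ref}\le1$. The constants $C$ and $U$ depend only on the field model and the wave.

Each neuron fires at most once per refractory period. Eq 6 therefore gives

$$|u_i(t)|\le U,\qquad|u_i(t)-u_i(s)|\le C\big(|t-s|+\tau_{\rm ref}\big).\tag{17}$$

For an integer $n\ge0$ and $t\in[n,n+1]$, define

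$$\begin{aligned}v_j(t)&=a\int_n^te^{-a(t-s)}\tanh u_j(s-1)\,ds,\\ r_j(t)&=a\int_n^te^{-a(t-s)}\big(2\tau_{\rm ref}\,s_j(s-1)-1\big)\,ds-v_j(t).\end{aligned}$$

Put $R_j^n=\sup_{n\le t\le n+1}|r_j(t)|$, so that $R_j^n\le C$. Let $KJ_{ij}$ be the number of connections from $j$ to $i$. Then

$$u(t)=e^{-a(t-n)}u(n)+wJ\big(v(t)+r(t)\big).\tag{18}$$

We show that Eq 18 is close to the field equation, and then use the stability of the wave.

#### 4.6.1 Random wiring

Let $\bar J=\mathbb EJ$, so that $(\bar Jv)_i=(p*v)(x_i)$. For fixed sign vectors $y$ and $z$, the quantity $N^{-1}z^{\mathsf T}Jy$ is an average of $NK$ independent signs. By Hoeffding's inequality, it exceeds its mean by $3K^{-1/2}$ with probability at most $e^{-9N/2}$. A union bound over the $4^N$ pairs and convexity show that, with probability at least $1-e^{-N}$,

$$\|(J-\bar J)y\|_1\le3K^{-1/2}\|y\|_\infty\qquad\text{for all }y.\tag{19}$$

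#### 4.6.2 Spike counts

Fix $\delta>0$. Eq 7 gives $S_B(u)\sim\sqrt\pi\,e^{(B-u/B)^2}/B$ as $B\to\infty$, uniformly for $|u|\le U$. Hence

$$\psi_B(u):=\frac{2S_B(0)}{S_B(0)+S_B(u)}-1\longrightarrow\tanh u.$$

We fix $B$ so large that the difference is at most $\delta$.

Next we bound the potentials from below. Extend the $W_j$ to two-sided Brownian motions and put

$$\Xi_j(t)=\sup_{s\le t}\Big|\sigma\tau_{\rm m}^{-1/2}\int_s^te^{-(t-s')/\tau_{\rm m}}\,dW_j(s')\Big|.$$

These variables are finite and independent across neurons, and their law depends on neither $t$ nor $\tau_{\rm m}$. Solving Eq 6 from the last release at $V_{\rm r}$ gives $V_j(t)\ge-C'-\Xi_j(t)$, with $C'$ independent of $\tau_{\rm m}$, $K$ and $N$. Choose $A$ with $\mathbb P(\Xi_j>A)\le\delta$.

Now condition on the wiring and on the noise up to time $n-1$. Because of the delay, the currents on $[n-1,n]$ are then known. The neurons are therefore conditionally independent on this interval. We claim that, for small $\tau_{\rm m}$,

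$$\mathbb E\big[R_j^n\mid\text{past}\big]\le2\delta\qquad\text{whenever }\Xi_j(n-1)\le A.\tag{20}$$

To prove this, divide $[n-1,n]$ into blocks of length $M\tau_{\rm m}$. We use three observations.

- At the start of each block, $\Xi_j$ is at most $A$ plus a variable that involves only noise after time $n-1$ and is stochastically dominated by the law of $\Xi_j$. The initial potentials of the blocks are thus uniformly tight.
- By Eq 17, the current changes by $O(\tau_{\rm m})$ within a block, at fixed $B$ and $M$. Freezing it at its initial value $\bar u$ amounts to a deterministic shift of the Brownian motion. By the Cameron–Martin formula, this changes the law of the block by $o(1)$ in total variation as $\tau_{\rm m}\to0$.
- With frozen current, the spikes form a delayed renewal process with mean interval $\tau_{\rm m}\big(S_B(0)+S_B(\bar u)\big)$. Its passage times are dominated by those at current $-U$, which have finite variance. The spike count times $2\tau_{\rm ref}/(M\tau_{\rm m})$ is bounded. By Chebyshev's inequality it therefore converges in mean to $1+\psi_B(\bar u)$ as $M\to\infty$. The convergence is uniform over $|\bar u|\le U$, tight families of initial potentials, and initial refractory states.

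Take $M$ large and then $\tau_{\rm m}$ small, and sum over the blocks. We find that

$$\sup_{n-1\le t\le n}\Big|\int_{n-1}^t\big(2\tau_{\rm ref}\,s_j-1-\psi_B(u_j)\big)\,ds\Big|$$

has arbitrarily small conditional mean. Integration by parts and $|\psi_B-\tanh|\le\delta$ give Eq 20.

We apply Hoeffding's inequality first to the indicators of the events $\Xi_j(n-1)>A$, and then conditionally to the variables $R_j^n$. For some $\gamma'>0$ and every $n$, this gives

$$\mathbb P\Big(\frac1N\sum_jR_j^n>C\delta\Big)\le2e^{-\gamma'N}.\tag{21}$$

The functions $p*y$ with $\|y\|_\infty\le C$ are equicontinuous, so sampling them on the grid costs $o(1)$ as $N\to\infty$. If Eq 19 holds and the event in Eq 21 does not occur, Eq 18 yields

$$\sup_{n\le t\le n+1}\big\|u(t)-e^{-a(t-n)}u(n)-w\,p*v(t)\big\|_1\le C\big(\delta+K^{-1/2}\big)+o(1).\tag{22}$$

The left side is the residual of Eq 1 in integrated form.

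#### 4.6.3 Persistence

We measure the distance between histories by the supremum over time of $\|\cdot\|_1$. We claim that there are $\varepsilon'\in(0,\varepsilon/2)$ and an integer $n_0\ge2\pi/\omega$ with the following property. Let a solution of Eq 1 have a history bounded by $U$ and within $\varepsilon'$ of a time shift of the wave. Then it stays within $\varepsilon/2$ of that shift, and its history at time $n_0$ is within $\varepsilon'/2$ of some shift.

To see this, write the difference from the wave as $e^{-at}$ times its initial value plus a convolution term. Choose $t_1$ so large that the first part is small in $L^\infty$ on $[t_1-1,t_1]$. Up to time $t_1$, the difference is $O(\varepsilon')$ in $\|\cdot\|_1$, because $\tanh$ is Lipschitz. Convolution with $p$ maps bounded functions that are small in $\|\cdot\|_1$ to functions that are small in $L^\infty$. For small $\varepsilon'$, the history at time $t_1$ therefore lies in any prescribed neighborhood of the wave in $X$. Nonlinear stability now gives both assertions for large $n_0$.

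Suppose that Eq 22 holds on $2n_0$ consecutive unit intervals. Stepping through them shows that the network differs from the field solution with the same history by at most a constant, depending on $n_0$, times the right side of Eq 22. Choose $\delta$, $K_0$ and $N_0$ so that this difference is below $\varepsilon'/2$, and so that sampling the wave on the grid costs less than $\varepsilon'/2$. These choices do not involve $B$ or $\tau_{\rm m}$, which are then fixed as in Section 4.6.2.

By induction, for as long as Eq 22 holds, the history of the network is within $\varepsilon'$ of a shift of the wave at every multiple of $n_0$. During the next $2n_0$ time units the network stays within $\varepsilon$ of the grid values of that shift. Every time window of length $2\pi/\omega$ lies in one of these intervals. Finally, take $\gamma=\min(\gamma',1)/3$ and increase $N_0$ if necessary. Eq 19 and a union bound over $n\le e^{\gamma N}+2n_0$ in Eq 21 give the stated probability. ∎
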